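\documentclass[11pt]{amsart}

\usepackage[margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}}}

\newcommand{\R}{\mathbb R}
\newcommand{\Oi}{\mathring\Omega}
\newcommand{\Leb}{\mathcal L^d}
\newcommand{\Haus}{\mathcal H^{d-1}}
\newcommand{\nn}{\mathbf n}
\newcommand{\diff}{\,\mathrm d}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

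\begin{document}

\title[$L^p$ estimates in an optimal-exit MFG by level sets]{A short proof of the $L^p$ estimates in an optimal-exit MFG by level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns a mean field game in which agents leave a compact $C^{1,1}$ domain, pay their travel time plus an exit cost, and obey a speed limit determined by the crowd. Dweik and Mazanti proved that, at equilibrium, an initial $L^p$ density remains bounded in $L^p$ inside the domain. We give a short and self-contained proof. It assumes that the speed limit along the equilibrium is continuous, bounded above and away from zero, $C^{1,1}$ in space, and satisfies a lower Lipschitz bound in time, and that the exit cost is semi-concave with Lipschitz constant less than the inverse of the maximal speed.

We first obtain the semi-concavity in space of the value function by comparing an optimal trajectory with a single competitor. It follows that the backward optimal flow is locally Lipschitz on each level set of the value function. The coarea formula turns this into a bound on the compression of volumes, which implies all the $L^p$ estimates. No partial differential equation and no regularization are needed.
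\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The theory of mean field games (MFGs), initiated by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}, describes equilibria among a continuum of agents who react to one another only through their distribution. The game considered here is a model of a crowd leaving a compact domain $\Omega\subset\R^d$. When the crowd is distributed according to $\rho_t$, an agent located at $x$ may move in any direction with speed at most $k(\rho_t,x)$. Each agent minimizes the time spent in $\Omega$ plus a cost $g(z)$ charged at the exit point $z\in\partial\Omega$. The case $g=0$ is due to Mazanti and Santambrogio \cite{MS} and the general case to Dweik and Mazanti \cite{DM}. Extensions to state constraints and to metric spaces can be found in \cite{SM,Maz}.

The main theorem of Dweik and Mazanti \cite[Theorem 4.14]{DM} states that the crowd cannot concentrate inside $\Omega$. Assume that $\partial\Omega$ and $(t,x)\mapsto k(\rho_t,x)$ are $C^{1,1}$, that $0<k_{\min}\le k\le k_{\max}$, and that $g$ is semi-concave with Lipschitz constant less than $1/k_{\max}$. Then, at equilibrium and for $p\in(1,\infty]$,
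\begin{equation}\label{eq:intro}
\|\rho_t\|_{L^p(\Oi)}\le C\|\rho_0\|_{L^p(\Oi)}\qquad\text{for all }t\ge0,
\end{equation}
where $C$ depends on the time regularity of $k$ only through a lower bound on its time derivative. This last feature is what allows them to construct equilibria for a discontinuous interaction. For constant speed, related estimates on transport densities appear in \cite{DS,Dw}.

The proof in \cite{DM}, which is the only one we know of, has three parts. The first establishes the semi-concavity in space of the value function $\varphi$, using the Pontryagin Maximum Principle and a long analysis of three trajectories according to the order in which they exit. The second shows that $\varphi$ is differentiable along optimal trajectories, so that $\rho_t$ solves a continuity equation with velocity $-k\nabla\varphi/|\nabla\varphi|$. The third bounds the divergence of this velocity by the $BV$ chain rule, mollifies it, controls the mollified flow near $\partial\Omega$, and identifies the limit through a uniqueness theorem for the continuity equation. A similar regularization is used in \cite{FS} for games with a fixed horizon.

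We shorten the first part and dispense with the other two. Semi-concavity (Theorem~\ref{thm:sc}) is obtained by comparing an optimal trajectory with one competitor that uses the same control. The lower bound on $\partial_tk$ enters in one line, and no regularity of the control is needed. Next, for a quadratic Hamiltonian it is well known that semi-concavity makes the backward optimal flow Lipschitz, which bounds the density \cite[Section 4]{Card}. That argument does not apply to the normalized gradient, since division by $|\nabla\varphi|$ need not preserve a one-sided Lipschitz bound. It does apply, however, to two agents on the \emph{same level set} of $\varphi$, and such agents remain on a common level set as they move. The coarea formula then shows that the optimal flow compresses volumes by at most a fixed factor $\Lambda$ (Proposition~\ref{prop:volume}). From this we deduce \eqref{eq:intro} with $C=\Lambda^{1-1/p}$ (Theorem~\ref{thm:main}). The result contains \cite[Theorem 4.14]{DM}, including the dependence of the constant, and it replaces $C^{1,1}$ regularity in time by continuity and a lower Lipschitz bound. When $g$ is constant, continuity in time is enough (Remark~\ref{rem:constant}).

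Several ingredients come from earlier work. The dual arc of an exit-time problem, and the fact that it is a supergradient of the value function, are taken from \cite{CPS} and \cite[Section 8.4]{CS}. Proposition~\ref{prop:taylor} is a non-autonomous form of that fact with a uniform quadratic remainder. Inequality \eqref{eq:sphere} is an interior sphere condition. Such conditions were studied, and used to control the perimeter of moving fronts and reachable sets, in \cite{ACM,CC,CF,Cas}, and Lemma~\ref{lem:flow} is an estimate in the same spirit. Restricting to a level set in order to gain Lipschitz control of trajectories is also familiar from Monge's transport problem \cite{CFM}. The final passage from sets to $L^p$ norms is the majorization argument of Hardy, Littlewood, and P\'olya \cite{HLP}. None of these results is assumed below: apart from basic facts on measures and ordinary differential equations, we use only the Arzel\`a--Ascoli theorem, Rademacher's theorem, and the coarea formula.

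Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:control} treats the control problem of a single agent, with semi-concavity in Section~\ref{sec:sc} and the volume estimate in Section~\ref{sec:volume}. Section~\ref{sec:mfg} defines equilibria and proves the $L^p$ estimates.

\section{Notations and definitions}\label{sec:notation}

Throughout, $\R^+=[0,\infty)$, and $\Omega\subset\R^d$ is a compact domain with interior $\Oi$. The symbol $\nabla$ refers to the space variable, and $f_+=\max(f,0)$. We write $\mathcal P(X)$ for the Borel probability measures on $X$, with the weak topology, and we identify an absolutely continuous measure with its density. A continuous function $f$ on $E\subset\R^d$ is \emph{semi-concave} with constant $C$ if $f(x+e)+f(x-e)-2f(x)\le C|e|^2$ whenever $[x-e,x+e]\subset E$.

Let $\Leb$ be the Lebesgue measure and $\Haus$ the Hausdorff outer measure. A locally Lipschitz function $f:\Oi\to\R$ is differentiable almost everywhere and satisfies the coarea formula
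\begin{equation}\label{eq:coarea}
\int_E|\nabla f|\diff x=\int_\R\Haus\bigl(E\cap\{f=c\}\bigr)\diff c\qquad\text{for every Borel set }E\subset\Oi,
\end{equation}
see \cite[Sections 3.1 and 3.4]{EG}. Suppose that $E\subset\R^d$ is any set, $\delta>0$, and $Y:E\to\R^d$ satisfies $|Y(x)-Y(x')|\le L|x-x'|$ whenever $|x-x'|<\delta$. Since $\Haus$ is defined through coverings by arbitrarily small sets, we then have
\begin{equation}\label{eq:haus}
\Haus(Y(E))\le L^{d-1}\Haus(E).
\end{equation}

\section{The exit-time control problem}\label{sec:control}

In this section the speed limit is a given function of time and position. After recalling the basic properties of the problem, we prove an upper Taylor expansion for the value function and use it to estimate how much optimal trajectories can compress volumes.

\subsection{Definition and first properties}

Let $k:\R^+\times\Omega\to\R^+$ and $g:\partial\Omega\to\R^+$ satisfy
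\begin{gather}
k\text{ is continuous and }0<k_{\min}\le k\le k_{\max}<\infty,\tag{H1}\label{H1}\\
k(t,\cdot)\text{ is $L_1$-Lipschitz on $\Omega$ for every }t\ge0,\tag{H2}\label{H2}\\
g\text{ is $\lambda$-Lipschitz, with }\lambda k_{\max}<1.\tag{H3}\label{H3}
\end{gather}
A \emph{trajectory} from $(t_0,x)\in\R^+\times\Omega$ is a Lipschitz curve in $\Omega$ solving
\[
\gamma'(s)=k(s,\gamma(s))\,u(s)\quad\text{for a.e.\ }s\ge t_0,\qquad\gamma(t_0)=x,
\]
for some measurable \emph{control} $u$ with $|u|\le1$. It is defined up to its \emph{exit time} $T\in[t_0,\infty]$, the first instant at which it meets $\partial\Omega$. The \emph{value function} is
\[
\varphi(t_0,x)=\inf\bigl\{T-t_0+g(\gamma(T)):\gamma\text{ is a trajectory from $(t_0,x)$ with exit time }T<\infty\bigr\},
\]
and minimizers are called \emph{optimal}. In particular $\varphi(t,\cdot)=g$ on $\partial\Omega$. The next lemma is classical; compare \cite[Sections 8.1 and 8.2]{CS} and \cite[Section 3.1]{DM}.

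\begin{lemma}\label{lem:basic}
Assume \eqref{H1}--\eqref{H3}, and set $C_0=2k_{\min}^{-1}(1-\lambda k_{\max})^{-1}$ and $T_*=C_0\diam(\Omega)$.
\begin{enumerate}
\item There is an optimal trajectory from every $(t_0,x)\in\R^+\times\Omega$.
\item The function $s\mapsto s+\varphi(s,\gamma(s))$ is non-decreasing along every trajectory $\gamma$, and it is constant if $\gamma$ is optimal.
\item If $\gamma:[t_0,T]\to\Omega$ is optimal, then $T-s\le C_0\dist(\gamma(s),\partial\Omega)\le T_*$ for all $s\in[t_0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Moving straight to a nearest boundary point at speed $k_{\min}$ shows that $\varphi$ is finite. Since $g\ge0$, the exit times $T_n$ of a minimizing sequence $(\gamma_n)$ are bounded. Extend each $\gamma_n$ by a constant. Along a subsequence, $T_n\to T$ and $\gamma_n\to\gamma$ uniformly. The inequalities $|\gamma_n(s_2)-\gamma_n(s_1)|\le\int_{s_1}^{s_2}k(s,\gamma_n(s))\diff s$ pass to the limit, so $|\gamma'|\le k(\cdot,\gamma)$ almost everywhere. Moreover $\gamma(T)\in\partial\Omega$ and $T-t_0+g(\gamma(T))=\varphi(t_0,x)$. By \eqref{H3}, stopping $\gamma$ at its first visit to $\partial\Omega$ does not increase this cost.

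(b) Monotonicity follows by concatenating trajectories. If $\gamma:[t_0,T]\to\Omega$ is optimal, the function takes the value $T+g(\gamma(T))$ at both endpoints.

(c) Let $z'\in\partial\Omega$ be nearest to $\gamma(s)$, at distance $\delta$. By (b) and comparison with the segment from $\gamma(s)$ to $z'$,
\[
T-s\le\delta/k_{\min}+g(z')-g(\gamma(T))\le\delta/k_{\min}+\lambda\bigl(\delta+k_{\max}(T-s)\bigr).
\]
The claim follows because $\lambda\le1/k_{\min}$.
\end{proof}

\subsection{Dual arcs and semi-concavity}\label{sec:sc}

From now on we also assume that, for some $\kappa>0$ and $L_2,M,\ell\ge0$,
\begin{gather}
\partial\Omega\text{ is $C^{1,1}$, with curvatures bounded by }\kappa,\tag{H4}\label{H4}\\
k(t,\cdot)\in C^1(\Omega)\text{ and $\nabla k(t,\cdot)$ is $L_2$-Lipschitz for every }t\ge0,\tag{H5}\label{H5}\\
g\text{ is semi-concave on $\partial\Omega$ with constant }M,\tag{H6}\label{H6}\\
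k(t,z)-k(s,z)\ge-\ell(t-s)\quad\text{for all }0\le s\le t\text{ and }z\in\partial\Omega.\tag{H7}\label{H7}
\end{gather}
The meaning of \eqref{H6} is that there exist $r_0>0$ and, for each $z\in\partial\Omega$, a vector $a_z$ tangent to $\partial\Omega$ at $z$ such that
\begin{equation}\label{eq:g}
g(y)\le g(z)+a_z\cdot(y-z)+M|y-z|^2\qquad\text{for }y\in\partial\Omega,\ |y-z|\le r_0.
\end{equation}
Letting $y\to z$ with $y-z$ asymptotically in the direction of $-a_z$ shows that $|a_z|\le\lambda$. Denote by $\nn(z)$ the outer unit normal. After reducing $r_0$, we also have
\begin{align}
\nn(z)\cdot(y-z)&\le\kappa|y-z|^2&&\text{for }z\in\partial\Omega,\ y\in\Omega,\ |y-z|\le r_0,\label{eq:ext}\\
|k(t,y)-k(t,x)-\nabla k(t,x)\cdot(y-x)|&\le L_2|y-x|^2&&\text{for }x,y\in\Omega,\ |y-x|\le r_0.\label{eq:k}
\end{align}
Indeed, near $z$ the set $\Omega$ is the subgraph, over the tangent plane, of a function whose Hessian is bounded by $2\kappa$, which gives \eqref{eq:ext}. Two sufficiently close points $x,y\in\Omega$ are joined in $\Omega$ by a path of length at most $\sqrt2\,|y-x|$, and integrating $\nabla k$ along it gives \eqref{eq:k}.

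\begin{remark}\label{rem:g}
In \cite{DM}, the cost $g$ is handled as a $\lambda$-Lipschitz semi-concave function on a neighborhood of $\partial\Omega$. If $M_0$ is its semi-concavity constant there, then \eqref{H6} holds with $M=M_0+\lambda\kappa$. To see this, take for $a_z$ the tangential part of a supergradient, and use that $|\nn(z)\cdot(y-z)|\le\kappa|y-z|^2$ for nearby $y,z\in\partial\Omega$.
\end{remark}

We call \emph{data} the quantities
\[
d,\quad\diam(\Omega),\quad\kappa,\quad k_{\min},\quad k_{\max},\quad L_1,\quad L_2,\quad\ell,\quad\lambda,\quad M.
\]
The letter $C$ stands for positive constants that depend only on the data and may change from line to line. They do not depend on $r_0$.

Let $\gamma:[t_0,T]\to\Omega$ be optimal, with control $u$ and exit point $z=\gamma(T)$. Its \emph{dual arc} is the solution $q:[t_0,T]\to\R^d$ of the linear equation
\begin{equation}\label{eq:dual}
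q'(s)=-\bigl(q(s)\cdot u(s)\bigr)\nabla k(s,\gamma(s)),\qquad q(T)=a_z-\mu\,\nn(z),
\end{equation}
where $\mu=(k(T,z)^{-2}-|a_z|^2)^{1/2}\in(0,1/k_{\min}]$. Then $|q(T)|=1/k(T,z)$ and $|q'|\le L_1|q|$, so
\begin{equation}\label{eq:qbounds}
e^{-L_1T_*}/k_{\max}\le|q(s)|\le e^{L_1T_*}/k_{\min}\qquad\text{for all }s\in[t_0,T].
\end{equation}
The unit vector $w=-q(T)/|q(T)|$ points out of $\Omega$, since
\begin{equation}\label{eq:transversal}
\nn(z)\cdot w=\mu\,k(T,z)\ge\theta:=(1-\lambda^2k_{\max}^2)^{1/2}>0.
\end{equation}

\begin{proposition}\label{prop:taylor}
Assume \eqref{H1}--\eqref{H7}. There exists $r\in(0,1]$, depending only on the data and on $r_0$, with the following property. If $\gamma:[t_0,T]\to\Omega$ is optimal with dual arc $q$, $t\in[t_0,T]$, and $y\in\Omega$ satisfies $|y-\gamma(t)|\le r$, then
\begin{equation}\label{eq:taylor}
\varphi(t,y)-\varphi(t,\gamma(t))\le q(t)\cdot(y-\gamma(t))+C|y-\gamma(t)|^2.
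\end{equation}
\end{proposition}

\begin{proof}
Let $h=|y-\gamma(t)|\in(0,r]$. We shall apply \eqref{eq:g}--\eqref{eq:k} only to points at distance at most $Ch$ from each other, which is allowed if $r$ is small. Extend the control $u$ of $\gamma$ by $u(s)=w$ for $s>T$. Let $\xi$ be the trajectory from $(t,y)$ with control $u$, let $S\in[t,\infty]$ be its exit time, and set $\sigma=\min(S,T)$. By Gronwall's inequality,
\begin{equation}\label{eq:gronwall}
|\xi(s)-\gamma(s)|\le C_1h\quad\text{for }s\in[t,\sigma],\qquad\text{where }C_1=e^{L_1T_*}.
\end{equation}

\emph{Step 1: $|S-T|\le Ch$.} If $S\le T$, then $\dist(\gamma(S),\partial\Omega)\le C_1h$ by \eqref{eq:gronwall}, and Lemma~\ref{lem:basic}(c) applies. It remains to exclude that $S\ge\bar s:=T+2C_1h/(\theta k_{\min})$. In that case $\xi(\bar s)$ would be a point of $\Omega$ within distance $Ch$ of $z$, and \eqref{eq:transversal}, \eqref{eq:gronwall}, and \eqref{eq:ext} would give
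\[
C_1h=\theta k_{\min}(\bar s-T)-C_1h\le\nn(z)\cdot(\xi(\bar s)-z)\le Ch^2.
\]
This is impossible if $r$ is small.

\emph{Step 2: before the first exit.} By \eqref{eq:dual}, \eqref{eq:k}, and \eqref{eq:gronwall}, almost everywhere on $[t,\sigma]$,
\[
\frac{\mathrm d}{\mathrm ds}\bigl[q\cdot(\xi-\gamma)\bigr]=(q\cdot u)\bigl[k(s,\xi)-k(s,\gamma)-\nabla k(s,\gamma)\cdot(\xi-\gamma)\bigr]\le Ch^2.
\]
We integrate this inequality. Since $|q(T)-q(\sigma)|\le Ch$ by Step 1, we obtain
\begin{equation}\label{eq:before}
q(T)\cdot(\xi(\sigma)-\gamma(\sigma))\le q(t)\cdot(y-\gamma(t))+Ch^2.
\end{equation}

\emph{Step 3: between the two exits.} Let $\zeta$ be the trajectory that exits last, namely $\zeta=\xi$ if $S>T$ and $\zeta=\gamma$ otherwise. Between the times $S$ and $T$ we have $|\zeta-z|\le Ch$. Using oriented integrals, we have in both cases
\begin{equation}\label{eq:split}
\xi(S)-z=\xi(\sigma)-\gamma(\sigma)+\int_T^S\zeta'(s)\diff s
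\end{equation}
and
\begin{equation}\label{eq:between}
q(T)\cdot\int_T^S\zeta'(s)\diff s\le-|q(T)|\int_T^Sk(s,\zeta(s))\diff s\le-|q(T)|\int_T^Sk(s,z)\diff s+Ch^2.
\end{equation}
The first inequality in \eqref{eq:between} is an equality if $S>T$, by the choice of $w$, and it is the Cauchy--Schwarz inequality if $S\le T$. The second one follows from \eqref{H2} and Step 1.

\emph{Step 4: comparison of the costs.} By \eqref{eq:split}, $|\xi(S)-z|\le Ch$. As $a_z=q(T)+\mu\,\nn(z)$, it follows from \eqref{eq:g} and \eqref{eq:ext} that
\[
\varphi(t,y)-\varphi(t,\gamma(t))\le S-T+g(\xi(S))-g(z)\le S-T+q(T)\cdot(\xi(S)-z)+Ch^2.
\]
We insert \eqref{eq:before}--\eqref{eq:between} and use $|q(T)|\,k(T,z)=1$ to get
\begin{equation}\label{eq:last}
\varphi(t,y)-\varphi(t,\gamma(t))\le q(t)\cdot(y-\gamma(t))+Ch^2+|q(T)|\int_T^S\bigl(k(T,z)-k(s,z)\bigr)\diff s.
\end{equation}
Whatever the sign of $S-T$, hypothesis \eqref{H7} bounds the last integral by $\ell(S-T)^2/2\le Ch^2$.
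\end{proof}

The $L^p$ estimates use Proposition~\ref{prop:taylor} only through the next two facts.

\begin{corollary}\label{cor:two}
Assume \eqref{H1}--\eqref{H7}.
\begin{enumerate}
\item For every $t\ge0$, the function $\varphi(t,\cdot)$ is locally Lipschitz on $\Omega$, and $C^{-1}\le|\nabla\varphi(t,\cdot)|\le C$ almost everywhere in $\Oi$.
\item Let $\gamma$, $q$, $t$, and $y$ be as in Proposition~\ref{prop:taylor}. If $\varphi(t,y)\ge\varphi(t,\gamma(t))$, then
\[
q(t)\cdot(y-\gamma(t))\ge-C|y-\gamma(t)|^2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Apply \eqref{eq:taylor} to an optimal trajectory from $(t,x)$. This gives $\varphi(t,y)-\varphi(t,x)\le C|y-x|$ for all $x,y\in\Omega$ with $|y-x|\le r$. It also gives $\nabla\varphi(t,x)=q(t)$ if $x\in\Oi$ is a point of differentiability, so (a) follows from \eqref{eq:qbounds}. Part (b) is immediate from \eqref{eq:taylor}.
\end{proof}

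We also recover the semi-concavity in space established in \cite[Theorem 3.22]{DM}.

\begin{theorem}\label{thm:sc}
Under \eqref{H1}--\eqref{H7}, the function $\varphi(t,\cdot)$ is semi-concave on $\Omega$ for every $t\ge0$, with a constant that depends only on the data.
\end{theorem}

\begin{proof}
Let $C$ be the constant in \eqref{eq:taylor} and set $f(x)=\varphi(t,x)-C|x|^2$. Take an optimal trajectory from $(t,x)$ and add the inequalities \eqref{eq:taylor} for $y=x\pm e$. This yields $f(x+e)+f(x-e)\le2f(x)$ whenever $x,x\pm e\in\Omega$ and $|e|\le r$. On each segment contained in $\Omega$, the continuous function $f$ is therefore locally concave, hence concave.
\end{proof}

\subsection{Level sets and compression of volumes}\label{sec:volume}

We keep assumptions \eqref{H1}--\eqref{H7} and the radius $r$ of Proposition~\ref{prop:taylor}. First we note that Corollary~\ref{cor:two}(b) contains the maximum principle, which lets us restate it in terms of velocities.

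\begin{lemma}\label{lem:direction}
Let $\gamma:[t_0,T]\to\Omega$ be optimal, with control $u$ and dual arc $q$. For almost every $s\in(t_0,T)$ we have $u(s)=-q(s)/|q(s)|$, and
\begin{equation}\label{eq:sphere}
\gamma'(s)\cdot(y-\gamma(s))\le C|y-\gamma(s)|^2
\end{equation}
for all $y\in\Omega$ such that $|y-\gamma(s)|\le r$ and $\varphi(s,y)\ge\varphi(s,\gamma(s))$.
\end{lemma}

\begin{proof}
Fix $s\in(t_0,T)$ at which $\gamma'(s)=k(s,\gamma(s))u(s)$, and let $v=-q(s)/|q(s)|$. For small $\varepsilon>0$, let $y_\varepsilon$ be the position at time $s+\varepsilon$ of the trajectory from $(s,\gamma(s))$ with constant control $v$. Then
\[
y_\varepsilon-\gamma(s+\varepsilon)=\varepsilon\,k(s,\gamma(s))\,(v-u(s))+o(\varepsilon).
\]
By Lemma~\ref{lem:basic}(b), $\varphi(s+\varepsilon,y_\varepsilon)\ge\varphi(s+\varepsilon,\gamma(s+\varepsilon))$. Corollary~\ref{cor:two}(b) thus gives
\[
q(s+\varepsilon)\cdot(y_\varepsilon-\gamma(s+\varepsilon))\ge-C\varepsilon^2.
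\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we find $q(s)\cdot u(s)\le q(s)\cdot v=-|q(s)|$, so $u(s)=v$. Now \eqref{eq:sphere} follows from Corollary~\ref{cor:two}(b) and \eqref{eq:qbounds}.
\end{proof}

Two agents on the same level set can each play the role of $y$ for the other. As a result, they approach each other at most at an exponential rate.

\begin{lemma}\label{lem:flow}
There exists $L\ge1$, depending only on the data, with the following property. Let $\gamma_1,\gamma_2$ be optimal trajectories starting at time $0$, with exit times at least $t$. If $\varphi(t,\gamma_1(t))=\varphi(t,\gamma_2(t))$ and $|\gamma_1(t)-\gamma_2(t)|<r/L$, then
\[
|\gamma_1(0)-\gamma_2(0)|\le L\,|\gamma_1(t)-\gamma_2(t)|.
\]
\end{lemma}

\begin{proof}
Let $C$ be the constant in \eqref{eq:sphere}, and set $L=e^{2CT_*}$ and $D=|\gamma_1-\gamma_2|^2$. By Lemma~\ref{lem:basic}, $t\le T_*$ and $\varphi(s,\gamma_1(s))=\varphi(s,\gamma_2(s))$ for all $s\in[0,t]$. Hence, at almost every $s\in[0,t]$ with $D(s)\le r^2$, inequality \eqref{eq:sphere} applies to both trajectories and gives
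\[
D'=-2\gamma_1'\cdot(\gamma_2-\gamma_1)-2\gamma_2'\cdot(\gamma_1-\gamma_2)\ge-4CD.
\]
Let $s_0\in[0,t]$ be the smallest time such that $D\le r^2$ on $[s_0,t]$. Then $D(s_0)\le L^2D(t)<r^2$. By continuity $s_0=0$, which proves the lemma.
\end{proof}

\begin{proposition}\label{prop:volume}
Assume \eqref{H1}--\eqref{H7}. There exists $\Lambda\ge1$, depending only on the data, with the following property. Let $t\ge0$ and let $A,B\subset\Oi$ be Borel sets. Suppose that, for every $x\in B$, some optimal trajectory from $(0,x)$ lies in $A$ at time $t$. Then
\[
\Leb(B)\le\Lambda\,\Leb(A).
\]
\end{proposition}

\begin{proof}
Let $R$ be the set of points of $A$ of the form $\gamma(t)$, where $\gamma$ is an optimal trajectory starting at time $0$. By Lemma~\ref{lem:flow}, two such trajectories that meet at time $t$ have the same initial point. Thus $Y(\gamma(t))=\gamma(0)$ defines a map $Y:R\to\Omega$, and $B\subset Y(R)$. Lemma~\ref{lem:basic}(b) gives $\varphi(0,Y(x))=t+\varphi(t,x)$, so, for every $c\in\R$,
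\[
B\cap\{\varphi(0,\cdot)=t+c\}\subset Y\bigl(R\cap\{\varphi(t,\cdot)=c\}\bigr).
\]
By Lemma~\ref{lem:flow}, we may apply \eqref{eq:haus} to the restriction of $Y$ to $R\cap\{\varphi(t,\cdot)=c\}$. Therefore
\[
\Haus\bigl(B\cap\{\varphi(0,\cdot)=t+c\}\bigr)\le L^{d-1}\,\Haus\bigl(A\cap\{\varphi(t,\cdot)=c\}\bigr).
\]
Integrating in $c$ and using \eqref{eq:coarea}, we obtain
\[
\int_B|\nabla\varphi(0,x)|\diff x\le L^{d-1}\int_A|\nabla\varphi(t,x)|\diff x.
\]
The conclusion follows from Corollary~\ref{cor:two}(a).
\end{proof}

\section{The optimal-exit mean field game}\label{sec:mfg}

We now let the speed limit depend on the crowd. Once an equilibrium is fixed, every agent solves the problem of Section~\ref{sec:control}, so Proposition~\ref{prop:volume} applies to the trajectories that the agents follow.

\subsection{Equilibria}

Let $k:\mathcal P(\Omega)\times\Omega\to[k_{\min},k_{\max}]$ be continuous, with $k_{\min}>0$. Let $\Gamma=C(\R^+,\Omega)$, with the topology of locally uniform convergence. Given $\eta\in\mathcal P(\Gamma)$, we denote by $\rho_t$ the image of $\eta$ under $\gamma\mapsto\gamma(t)$ and set
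\[
k_\eta(t,x)=k(\rho_t,x).
\]
Since $t\mapsto\rho_t$ is weakly continuous, $k_\eta$ satisfies \eqref{H1}. The following notion is that of \cite[Definition 4.3]{DM}.

\begin{definition}
A measure $\eta\in\mathcal P(\Gamma)$ is an \emph{equilibrium}, with initial distribution $\rho_0$, if every $\gamma\in\spt(\eta)$ is an optimal trajectory from $(0,\gamma(0))$ for the speed limit $k_\eta$, extended by a constant after its exit time.
\end{definition}

\subsection{\texorpdfstring{$L^p$}{Lp} estimates}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\eta$ be an equilibrium, and assume that $\Omega$, $g$, and $k_\eta$ satisfy \eqref{H1}--\eqref{H7}. Let $p\in[1,\infty]$, and suppose that $\rho_0$ is absolutely continuous with density in $L^p(\Oi)$. Then, for every $t\ge0$, the restriction of $\rho_t$ to $\Oi$ is absolutely continuous, and
\[
\|\rho_t\|_{L^p(\Oi)}\le\Lambda^{1-1/p}\,\|\rho_0\|_{L^p(\Oi)}.
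\]
The constant $\Lambda$ depends only on $d$, $\diam(\Omega)$, $\kappa$, $k_{\min}$, $k_{\max}$, $L_1$, $L_2$, $\ell$, $\lambda$, and $M$.
\end{theorem}

\begin{proof}
The set $\spt(\eta)$ is compact, because it is closed and consists of $k_{\max}$-Lipschitz curves. Fix $t\ge0$ and a compact set $A\subset\Oi$. Then
\[
B=\{\gamma(0):\gamma\in\spt(\eta),\ \gamma(t)\in A\}
\]
is compact. A curve of $\spt(\eta)$ that lies in $A$ at time $t$ has not yet met $\partial\Omega$. Hence $B\subset\Oi$, and the definition of $B$ and Proposition~\ref{prop:volume} give
\begin{equation}\label{eq:AB}
\rho_t(A)\le\rho_0(B),\qquad\Leb(B)\le\Lambda\,\Leb(A).
\end{equation}
In particular $\Leb(A)=0$ implies $\rho_t(A)=0$. By inner regularity, $\rho_t$ is absolutely continuous on $\Oi$.

For $c\ge0$, it follows from \eqref{eq:AB} that
\[
\int_A(\rho_t-\Lambda c)\diff x\le\int_B(\rho_0-c)\diff x\le\int_{\Oi}(\rho_0-c)_+\diff x.
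\]
Taking the supremum over all compact sets $A\subset\Oi$, we get
\begin{equation}\label{eq:major}
\Lambda\int_{\Oi}\Bigl(\frac{\rho_t}{\Lambda}-c\Bigr)_+\diff x\le\int_{\Oi}(\rho_0-c)_+\diff x.
\end{equation}
The cases $p=1$ and $p=\infty$ follow by choosing $c=0$ and $c=\|\rho_0\|_{L^\infty(\Oi)}$, respectively. For $1<p<\infty$, we multiply \eqref{eq:major} by $p(p-1)c^{p-2}$ and integrate over $c>0$. Since $p(p-1)\int_0^\infty(b-c)_+c^{p-2}\diff c=b^p$ for all $b\ge0$, the result is
\[
\Lambda^{1-p}\int_{\Oi}\rho_t^p\diff x\le\int_{\Oi}\rho_0^p\diff x.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 4.14]{DM}. That theorem assumes \eqref{H1}--\eqref{H4}, the semi-concavity of $g$ (see Remark~\ref{rem:g}), and $k_\eta\in C^{1,1}(\R^+\times\Omega)$. Its constants $L_2$ and $\ell$ are a Lipschitz constant of $\nabla k_\eta$ in space and a bound $\partial_tk_\eta\ge-\ell$, so \eqref{H5} and \eqref{H7} hold with the same constants. Apart from the dimension, which is fixed there, all our data are among the quantities on which the constant in \cite{DM} is allowed to depend.
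\end{remark}

\begin{remark}\label{rem:constant}
If $g$ is constant, as in the minimal-time game of \cite{MS}, then Theorem~\ref{thm:main} holds without \eqref{H7}, and $\Lambda$ does not involve $\ell$. It suffices to check Corollary~\ref{cor:two}, because \eqref{H7} is used only in its proof, by way of the last line of the proof of Proposition~\ref{prop:taylor}. In particular \eqref{eq:last} remains valid. Its last term is at most $Ch$ since $k$ is bounded, and it is $o(h)$ for fixed $\gamma$ since $k$ is continuous. This gives part (a) as before. For part (b), take $a_z=0$. The inequality $\varphi(t,y)\ge\varphi(t,\gamma(t))$ now forces $S\ge T$, so \eqref{eq:before}, \eqref{eq:ext}, and \eqref{eq:gronwall} give
\[
q(t)\cdot(y-\gamma(t))\ge-\mu\,\nn(z)\cdot(\xi(T)-z)-Ch^2\ge-Ch^2.
\]
\end{remark}

\end{document}
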